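\documentclass[3p,sort&compress]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\id}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}
\title{A speed limit for FFT-based split solvers of the Helmholtz equation,\\ and a preconditioner that nearly attains it}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how many fast Fourier transforms a split scheme needs to solve the pseudo-spectral Helmholtz equation on a periodic grid. A split scheme is any linear method that combines medium-independent Fourier multipliers with pointwise functions of the medium, as the convergent Born series does. In wavelength units, let $Q$ bound the norm of the solution operator, let $\omega$ bound the absorption, and let $\ell$ be the distance over which the H\"older remainder of the refractive term accumulates a unit phase. For gain-free media with $1\le\ell\le Q$ and $1/Q\le\omega\le1$, on grids that resolve the wavelength, the worst-case count is
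$Q/\ell+\sqrt{Q\omega}$
up to factors $Q^{\pm\eps}$. The upper bound is attained by a preconditioner that stores a bounded number of fields and makes the fixed-point iteration converge monotonically. The lower bound holds for every split scheme once the box is larger than a fixed multiple of $Q$. At wavenumber $k$, for $C^s$ media with $Q=O(k)$ and $\omega=O(1/k)$, the optimal exponent of $k$ is therefore $1/(1+s)$. For stationary diffusion with contrast $\kappa$, we show that on sufficiently large grids no split scheme improves on the convergence factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$.
\end{abstract}
\end{frontmatter}

\section{Introduction}
\noindent In large scattering calculations there is often room in memory for only a few copies of the field. Two kinds of operation remain cheap in that situation: multiplication by a function of the local medium, and convolution by means of the fast Fourier transform (FFT). The convergent Born series~\cite{OLV} is built from these operations alone, and so are the FFT schemes used for composite materials~\cite{MS,EM}.

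Vettenburg and Vellekoop~\cite{VV} placed the convergent Born series in a general framework. For an accretive system $A=L+V$ with $\norm V<1$, their universal split preconditioner $(L+\id)(\id-V)^{-1}$ makes the fixed-point iteration contractive. They showed that it is unique among preconditioners of first order in $(L+\id)^{-1}$, and proposed it as a basis for constructions of higher order. Their bound on the number of iterations is $O(S^2)$, where $S=\norm{A^{-1}}\norm V$. In practice each iteration advances the wave by a distance inversely proportional to the contrast, an effect called pseudo-propagation~\cite{OLV}. At fixed contrast, the number of FFTs is thus at least proportional to the number of wavelengths that the wave travels, however smooth the medium is.

This leaves open whether the slow advance is a property of one preconditioner or of the splitting itself. Lower bounds for matrix-vector products~\cite{DEM} do not settle the matter, since a single Fourier multiplier can invert the Laplacian, exponentiate it, or connect opposite ends of the domain. Sweeping preconditioners~\cite{EY,ZD} show nearly linear cost in experiments, but they store factorisations of subproblems. Methods that pass through a Schr\"odinger equation in pseudo-time~\cite{LL,CJ,Fu} are closer in spirit. We are not aware of a proof that any of them needs a sublinear number of FFTs.

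Here we give an answer that covers preconditioners of every order. The distance that one FFT can gain is set by the \emph{roughness} of the refractive index, and it can be far larger than the contrast suggests. Absorption behaves differently: it needs no regularity and enters only through a square root. We construct a preconditioner with this cost and prove that no split scheme does better, in both cases up to an arbitrarily small power of the bound on $\norm{A^{-1}}$.

Section~\ref{sec:main} defines the media and schemes, states the two bounds, and describes the algorithm. Section~\ref{sec:results} treats the high-frequency limit, methods that use inner products, and diffusion. Section~\ref{sec:discussion} relates the construction to earlier work and sets out its limitations. All proofs of the theorems are in the Appendix.

\section{The dyadic split preconditioner.}\label{sec:main}
\noindent Fields are complex functions on the periodic grid $(h\mathbb Z/R\mathbb Z)^d$, with $0<h\le\frac12$ and $R/h$ an integer. They carry the root-mean-square norm. The Laplacian $\nabla^2$ is the Fourier multiplier $-|\vp|^2$, where $\vp\in[-\pi/h,\pi/h)^d$. A medium is a pair $v,w$ of real, measurable, $R$-periodic functions on $\mathbb R^d$, which act on fields through their values on the grid. With $k^2=v+\ii w$, the Helmholtz equation takes the accretive form
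\begin{equation}
A\vx=\vy,\qquad A=H+w,\qquad H=-\ii(\nabla^2+v),
\end{equation}
in which $H$ is skew-Hermitian.

Fix parameters
\begin{equation}\label{eq:range}
s\ge0,\qquad 1\le\ell\le Q,\qquad 1/Q\le\omega\le1 .
\end{equation}
The class $\cM=\cM(s,\ell,Q,\omega)$ consists of the media for which
\begin{equation}\label{eq:class}
|v|\le1,\qquad 0\le w\le\omega,\qquad \norm{A^{-1}}\le Q,
\end{equation}
and for which every point $\vr$ has a polynomial $\pi_\vr$ of degree at most $s$ with
\begin{equation}\label{eq:holder}
|v(\vr+\vz)-\pi_\vr(\vz)|\le\frac1\ell\left(\frac{|\vz|}{\ell}\right)^{s}\qquad\text{for all }\vz\in\mathbb R^d .
\end{equation}
Equation~\eqref{eq:holder} is a H\"older condition of order $s$. For $s=0$ it only says that $v$ is within $1/\ell$ of a constant, and $\ell$ is then essentially the pseudo-propagation distance of~\cite{OLV}.

A \emph{split scheme of cost $N$} is a finite list of instructions that starts from the field $\vy$. Each instruction produces a new field in one of three ways:
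\begin{enumerate}
\item[(a)] as a linear combination of earlier fields;
\item[(b)] by multiplying an earlier field by a function $f(\vr,v(\vr),w(\vr))$;
\item[(c)] by applying a Fourier multiplier to an earlier field.
\end{enumerate}
Instruction (c), which takes two FFTs, occurs at most $N$ times. The coefficients, functions and multipliers are arbitrary. They may depend on the grid and on the parameters in Eq.~\eqref{eq:range}, but not otherwise on the medium. There is no limit on memory. Once its offset and scale are fixed, any number of steps of the iteration of~\cite{VV} is a split scheme. So are its polynomial accelerations, split-step propagation, and pseudo-spectral time stepping.

The quantity that governs the cost is
\begin{equation}
\Phi=\frac Q\ell+\sqrt{Q\omega}.
\end{equation}

\begin{theorem}[Upper bound]\label{th:upper}
For every $d$, $s$ and $\eps\in(0,1)$ there is a constant $C$ with the following property. For every grid as above and all parameters satisfying Eq.~\eqref{eq:range}, there is a split scheme $\vy\mapsto\Gamma^{-1}\vy$ of cost $N\le CQ^{\eps}\Phi$ such that
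\begin{equation}\label{eq:contraction}
\norm{\id-\Gamma^{-1}A}\le\tfrac12\qquad\text{for all media in }\cM .
\end{equation}
The number of fields stored at any time is bounded by an absolute constant.
\end{theorem}

The fixed-point iteration $\vx\leftarrow\vx+\Gamma^{-1}(\vy-A\vx)$ therefore at least halves the error in each step. The next theorem shows that neither term of $\Phi$ can be improved by a power of $Q$.

\begin{theorem}[Lower bound]\label{th:lower}
There are absolute constants $\delta>0$ and $\gamma\ge4$, and for every $d$, $s$ and $\eps\in(0,1)$ a constant $c>0$, with the following property. For all parameters satisfying Eq.~\eqref{eq:range} and every grid as above with $R\ge\gamma Q$, there is a source $\vy$ such that any split scheme whose output $\tilde\vx$ satisfies
\begin{equation}\label{eq:accuracy}
\norm{\tilde\vx-A^{-1}\vy}\le\delta\norm{A^{-1}\vy}\qquad\text{for all media in }\cM
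\end{equation}
has
\begin{equation}\label{eq:lower}
N+1\ge c\,Q^{-\eps}\Phi .
\end{equation}
The same bound holds for every split scheme that satisfies Eq.~\eqref{eq:contraction}.
\end{theorem}

The two terms have different origins. A stack of plates, each of which shifts the phase by $0$ or $\pi$, transmits a wave whose sign is the parity of the plates. A stack of plates that may or may not absorb transmits a wave that reveals whether at least one of them does. A split scheme can only produce a polynomial of degree $N+1$ in the states of the plates. For $n$ plates, the first task needs degree of order $n$ and the second of order $\sqrt n$.

\subsection{Implementation.}\label{sec:implementation}
\noindent The outer part of the algorithm alternates between the absorption $w$ and the lossless operator $H$, with the shift
\begin{equation}\label{eq:eta}
\eta=\max\left\{C_1Q^{\eps/2}/\ell,\ \sqrt{\omega/Q}\right\}.
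\end{equation}
Here $C_1\ge6$ is a constant that is fixed in Lemma~\ref{th:dyadic}. This part takes about $\eta Q$ steps. The difficulty is to invert $\eta+H$, whose Green's function extends over $1/\eta$ wavelengths of heterogeneous medium. We do this with a logarithmic number of FFTs, starting from the identity
\begin{equation}\label{eq:euler}
\left(\id+U^{2^{J-1}}\right)\cdots\left(\id+U^2\right)(\id+U)(\id-U)=\id-U^{2^J}.
\end{equation}
We take $U$ to be a damped propagator over a very short time, and replace each power of $U$ on the left by a \emph{single} split step of high order.

Fix smooth functions $\chi(\vp)\in[0,1]$ and $K(\vp)\in[0,36]$. We require $\chi=1$ for $|\vp|\le4$ and $\chi=0$ for $|\vp|\ge5$. We require $K=|\vp|^2$ for $|\vp|\le5$ and $K=0$ for $|\vp|\ge6$. The same letters denote the corresponding Fourier multipliers. Let
\begin{equation}
\cS(t)=\prod_j e^{-\ii a_jtK}\,e^{\ii c_jtv}
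\end{equation}
be Suzuki's product formula~\cite{Suzuki} of a fixed even order $m\ge2/\eps$ for $e^{-\ii t(K-v)}$. Its coefficients are real, and the number of factors depends only on $m$.

If $\eta<2$, put $t_j=2^j\,10^{-5}\eta$, let $J$ be the least integer with $\eta t_J\ge3$, and define
\begin{align}
G_0&=t_0\left(\id+e^{-\eta t_{J-1}}\cS(t_{J-1})\right)\cdots\left(\id+e^{-\eta t_0}\cS(t_0)\right),\label{eq:G0}\\
G&=G_0\,\chi+(\id-\chi)(\eta-\ii\nabla^2)^{-1}.\label{eq:G}
\end{align}
If $\eta\ge2$, put $G=(\eta-\ii\nabla^2)^{-1}$. Finally, set
\begin{equation}\label{eq:counts}
B=\id+w/\eta,\qquad n_2=\lceil12\eta Q\rceil,\qquad n_1=\lceil\log_2(10n_2)\rceil,\qquad n_3=\lceil\log_{4/3}(4\eta Q)\rceil .
\end{equation}

\begin{algorithm}[H]
\caption{Evaluate $\vx=\Gamma^{-1}\vy$.}\label{alg}
\begin{algorithmic}[1]
\State $\vx\gets0$
\For{$n_3$ cycles}
  \State $\bar\vx\gets0$
  \For{$n_2$ steps}
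    \State $\bar\vx\gets\bar\vx+\vx/n_2$,\quad $\mathbf f\gets\vy-A\vx$,\quad $\mathbf u\gets0$
    \State repeat $n_1$ times: $\mathbf u\gets\mathbf u+G\left[\mathbf f-(\eta+H)\mathbf u\right]$ \Comment{lossless part}\label{line:inner}
    \State $\vx\gets\vx+2B^{-1}\mathbf u$ \Comment{absorption}
  \EndFor
  \State $\vx\gets\bar\vx$ \Comment{restart from the average}
\EndFor
\end{algorithmic}
\end{algorithm}

The algorithm has no set-up phase and computes no inner products. It uses only the grid values of $v$ and $w$, and does not smooth or differentiate them.

\subsection{Conversion to wavelength units.}\label{sec:units}
\noindent Consider $\nabla^2\psi+k_0^2(v_1+\ii w_1)\psi=-f$ on the unit periodic box, where $k_0$ is chosen so that $|v_1|\le1$ and $0\le w_1\le1$. Multiplying all lengths by $k_0$ gives the form above, with $R=k_0$, $v(\vr)=v_1(\vr/k_0)$ and $w(\vr)=w_1(\vr/k_0)$. We say that $v_1$ has $C^s$ constant $M$ if, around each point, it differs from a polynomial of degree at most $s$ by no more than $M|\vz|^s$. In that case Eq.~\eqref{eq:holder} holds with
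\begin{equation}\label{eq:ell}
\ell=\left(k_0^s/M\right)^{1/(1+s)}.
\end{equation}
For $s=0$ it also holds with $\ell=1$.

\section{Results}\label{sec:results}

\subsection{Wave equations at high frequency.}
\noindent In these units, $\norm{A^{-1}}$ measures the path length over which a wave survives. A wave that is absorbed after crossing the box a bounded number of times corresponds to $\norm{A^{-1}}=O(k_0)$.

\begin{corollary}\label{th:frequency}
Fix $d$, $s\ge0$, $\eps\in(0,1)$ and $M\ge\gamma$. Consider the media on the unit box for which $|v_1|\le1$, $v_1$ has $C^s$ constant $M$, $0\le w_1\le M/k_0$, and $\norm{A^{-1}}\le Mk_0$. For large $k_0$, on any grid with $h\le\frac12$ in wavelength units, the least cost $N$ of a split scheme with $\norm{\id-\Gamma^{-1}A}\le\frac12$ for all these media satisfies
\begin{equation}
c\,k_0^{\frac1{1+s}-\eps}\le N+1\le C\,k_0^{\frac1{1+s}+\eps},
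\end{equation}
where $c$ and $C$ depend only on $d,s,\eps$ and $M$.
\end{corollary}
\begin{proof}
For the upper bound, apply Theorem~\ref{th:upper} with $Q=Mk_0$, $\omega=M/k_0$, and $\ell$ from Eq.~\eqref{eq:ell} ($\ell=1$ if $s=0$). For the lower bound, apply Theorem~\ref{th:lower} to the subclass with $Q=k_0/\gamma$, $\omega=\gamma/k_0$ and $\ell=k_0^{s/(1+s)}$.
\end{proof}

For merely bounded media the exponent is $1$. The linear growth associated with pseudo-propagation is then unavoidable for split preconditioners of any order. The exponent falls to $\frac12$ for Lipschitz media and to $\frac13$ for $C^2$ media, with no reduction in contrast. For a fixed $C^\infty$ refractive term, under the same bounds on $w_1$ and $\norm{A^{-1}}$, the count is $O(k_0^\eps)$ for every $\eps>0$.

Theorem~\ref{th:upper} also covers strong absorbers of arbitrary shape. With $\omega=1$ and $Q=O(k_0)$ they add $O(k_0^{1/2+\eps})$ transforms, whereas their contribution to the parameter $S$ of~\cite{VV} can be of order $k_0$.

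\subsection{Methods that use inner products.}
\noindent Krylov methods adapt their coefficients to the medium, and so are not split schemes. If their inner products are rounded to a fixed precision, however, each run is one split scheme selected from a finite list. The lower bound survives such a selection, provided that the box is large enough.

\begin{theorem}\label{th:adaptive}
There is an absolute constant $C_2$ with the following property. Let $\beta\ge1$ be an integer, let $\Lambda\ge1$, and suppose in Theorem~\ref{th:lower} that $R\ge C_2\beta\Lambda^8Q$. Consider a list of $2^\beta$ split schemes of cost $N$, each of whose outputs has norm at most $\Lambda Q\norm\vy$ for all media in $\cM$. If for every medium in $\cM$ at least one output has relative error at most $\delta$, then Eq.~\eqref{eq:lower} holds.
\end{theorem}

Thus $\beta$ bits of arbitrary information about the medium do not help in a sufficiently large box. This applies to any method for which $\beta$ and $\Lambda$ are bounded independently of $R$.

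\subsection{Diffusion equations.}
\noindent The same reasoning applies to stationary diffusion. Take a periodic grid with an odd number $n$ of points per side, spectral derivatives, and a scalar coefficient $D(\vr)\in[1,\kappa]$, with $\kappa>1$. The flux produced by a unit mean gradient $\mathbf e_1$ is determined, up to its sign convention, by
\begin{equation}
\mathbf J=D(\mathbf e_1+\nabla u),\qquad\nabla\cdot\mathbf J=0 .
\end{equation}
A split scheme now starts from the constant field $\mathbf e_1$. It uses matrix-valued multipliers and matrix-valued functions of $\vr$ and $D(\vr)$.

\begin{theorem}\label{th:diffusion}
Let $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. If $n\ge2(N+2)^2$, every split scheme of cost $N$ has relative error at least $\frac12\rho^{N+2}$ in $\mathbf J$ for some coefficient with values in $\{1,\kappa\}$. There is a split scheme of cost $N$ whose relative error is at most $2\kappa\rho^N$ for all coefficients with values in $[1,\kappa]$.
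\end{theorem}

The upper bound is classical, and $\rho$ is also the convergence factor of the scheme of Eyre and Milton~\cite{EM}. The lower bound shows that no choice of reference media, filters or pointwise transformations improves this factor uniformly in the grid.

\section{Discussion}\label{sec:discussion}

\subsection{Comparison with related constructions}
\noindent Several ingredients of Algorithm~\ref{alg} are known. Its outer step is the Hermitian and skew-Hermitian splitting of Bai, Golub and Ng~\cite{BGN}. Cayley transforms are also used to analyse the convergent Born series in~\cite{OLV,Jak}. Restarting from an average is an established way to accelerate non-expansive iterations~\cite{AHLL}. As observed in~\cite{VV}, the drawback of this splitting is the inversion of the shifted skew-Hermitian part. Lemma~\ref{th:dyadic} removes that drawback for the Helmholtz operator.

Luo and Liu~\cite{LL} use split-step exponentials in a fixed-point iteration for the Helmholtz equation, and Fu et al.~\cite{Fu} build a preconditioner from a matrix exponential. The accuracy of high-order splittings in the semiclassical regime is studied in~\cite{DT}. Repeated doubling of time appears in the wave propagators of Demanet and Ying~\cite{DY}, and Atia and Aharonov~\cite{AA} relate fast propagation to fine spectral resolution in quantum systems. Long time steps alone do not give Theorem~\ref{th:upper}, because the integral $\int_0^\infty e^{-t(\eta+H)}\,dt$ oscillates on a time scale of order one. The product in Eq.~\eqref{eq:G0} sums $2^J$ samples of this integral with $J$ split steps, and its ordering keeps the splitting error from being amplified.

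The lower bounds use the polynomial method~\cite{MP,NS,BBCMW}. Encoding a parity in the dynamics is the idea behind the no-fast-forwarding theorem of Berry et al.~\cite{BACS}, and the proof of Theorem~\ref{th:adaptive} is in the spirit of Sherstov's direct product theorems~\cite{She}. Here the hard instances have to be Helmholtz media of prescribed regularity, and that requirement produces the length $\ell$.

\subsection{Limitations}
\noindent The theorems concern the discrete system and assume exact arithmetic on fields. As in~\cite{VV}, the bound on $\norm{A^{-1}}$ is a parameter, which we do not derive from the geometry of the medium. The constants are not optimised, they grow as $\eps$ decreases, and we report no numerical experiments.

The lower bounds apply to split schemes and to the adaptive methods of Theorem~\ref{th:adaptive}. They do not apply to arbitrary algorithms. The hard media are layered, so a method that may preprocess the medium globally can treat them quickly. For a Krylov method, the number $\Lambda$, and with it the required box, can be very large.

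\section{Conclusion}
\noindent For the media of Eqs.~\eqref{eq:range}--\eqref{eq:holder}, in boxes of side at least $\gamma Q$, the cost of solving the Helmholtz equation with Fourier multipliers and pointwise operations is $Q/\ell+\sqrt{Q\omega}$, up to factors $Q^{\pm\eps}$. For rough refractive media, raising the order of a split preconditioner cannot overcome pseudo-propagation. For smooth or absorbing media it can reduce the number of FFTs by a power of the wavenumber, while keeping bounded memory and monotonic convergence.

\section*{Appendix - Proofs of convergence and optimality}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\noindent We first prove Theorem~\ref{th:upper}, then construct the hard media, and finally prove the lower bounds. Unless they are called absolute, constants may depend on $d$, $s$ and $\eps$. They never depend on the grid, the medium, $\ell$, $Q$ or $\omega$.

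\subsection{Split steps in a H\"older medium.}
\noindent We use the following theorem of Childs et al.~\cite{CSTWZ}. Let $X_1,X_2$ be skew-Hermitian matrices. Suzuki's formula of order $m$ for $e^{t(X_1+X_2)}$, with $t\ge0$, has an error of norm at most
\begin{equation}\label{eq:trotter}
C_m\,t^{m+1}\sum_{i_1,\dots,i_{m+1}\in\{1,2\}}\norm{[X_{i_{m+1}},\cdots[X_{i_2},X_{i_1}]\cdots]},
\end{equation}
where $C_m$ depends only on the formula.

\begin{lemma}\label{th:step}
Let $H_0=\ii(K-v)$. For all media in $\cM$ and all $t\ge0$,
\begin{equation}
\norm{[\chi,v]}\le\frac C\ell,\qquad \norm{\cS(t)-e^{-tH_0}}\le C\left(\frac t\ell+\frac{t^{m+1}}{\ell^m}\right).
\end{equation}
\end{lemma}
\begin{proof}
Let $\varphi$ be a real Schwartz function whose Fourier transform equals $1$ near the origin, and put $\bar v(\vr)=\int v(\vr+\ell\vz)\varphi(\vz)\,d\vz$. All moments of $\varphi$ of positive order vanish. By Eq.~\eqref{eq:holder}, both $\bar v(\vr)$ and $v(\vr)$ are therefore within $C/\ell$ of $\pi_\vr(0)$. Together with $|v|\le1$, this gives
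\begin{equation}\label{eq:smooth}
|v-\bar v|\le C/\ell,\qquad|\partial^\alpha\bar v|\le C_\alpha\ell^{-|\alpha|}.
\end{equation}

Let $T_\vz$ be translation by $\vz\in h\mathbb Z^d$. We say that an operator has order $j$ if it can be written as $\sum_\vz a_\vz(\vr)T_\vz$, with smooth periodic coefficients such that
\[
\sum_\vz(1+|\vz|)^q\sup|\partial^\alpha a_\vz|\le C_{\alpha,q}\,\ell^{-j-|\alpha|}\qquad\text{for all }\alpha,q .
\]
Its norm is then at most $C\ell^{-j}$. By Eq.~\eqref{eq:smooth}, $\bar v$ has order $0$. Since $\pi/h>6$, the symbols $K$ and $\chi$ are supported inside the cube of grid frequencies. Their Fourier coefficients on this cube are $h^d$ times the values of fixed Schwartz functions at the points $\vz$. Hence $K$ and $\chi$ have order $0$, with constant coefficients, uniformly in $h$. Moreover,
\[
[\bar v,aT_\vz]=\big(\bar v(\vr)-\bar v(\vr+\vz)\big)aT_\vz,\qquad
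[T_{\vz'},aT_\vz]=\big(a(\vr+\vz')-a(\vr)\big)T_{\vz+\vz'} .
\]
By the mean value theorem, a commutator with $\bar v$, $K$ or $\chi$ raises the order by one.

It follows that $\norm{[\chi,\bar v]}\le C/\ell$, and Eq.~\eqref{eq:smooth} gives the first claim. It also follows that every nested commutator of $m+1$ factors $K$ or $\bar v$ has norm at most $C\ell^{-m}$. By Eq.~\eqref{eq:trotter}, the splitting error for $\bar v$ is at most $Ct^{m+1}\ell^{-m}$. Finally, $\norm{e^X-e^Y}\le\norm{X-Y}$ for skew-Hermitian $X$ and $Y$. Replacing $\bar v$ by $v$ therefore changes the exact exponential and each factor of $\cS(t)$ by at most $Ct/\ell$.
\end{proof}

\subsection{Contractivity of the preconditioned system.}
\noindent Equations~\eqref{eq:range} and~\eqref{eq:eta} imply
\begin{equation}\label{eq:etabounds}
\eta Q\ge1,\qquad\omega\le\eta^2Q .
\end{equation}

\begin{lemma}\label{th:dyadic}
If $C_1$ is large enough, then $E=\id-G(\eta+H)$ satisfies $\norm E\le\frac12$ for all media in $\cM$. The operator $G$ is a split scheme of cost at most $C\log(2Q)$.
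\end{lemma}
\begin{proof}
If $\eta\ge2$, then $E=\ii Gv$ and $\norm E\le1/\eta$. Let $\eta<2$. Then $\eta t_0<3$, so $J\ge1$ and $3\le\eta t_J<6$. It follows that $2^J\le6\cdot10^5Q^2$, which gives the bound on the cost.

Put $Z=\eta+H_0$, so that $\norm Z\le39$. The operators $U_j=e^{-t_jZ}$ and $\tilde U_j=e^{-\eta t_j}\cS(t_j)$ are contractions, and
\[
(\id+\tilde U_j)(\id-U_j)=\id-U_{j+1}+(\tilde U_j-U_j)(\id-U_j).
\]
Taylor's formula gives $\norm{t_0Z-(\id-U_0)}\le\frac12t_0^2\norm Z^2$. We replace $t_0Z$ by $\id-U_0$ in $G_0Z$, and then apply the last display for $j=0,\dots,J-1$ in turn. This yields
\begin{equation}\label{eq:telescope}
\norm{\id-G_0Z}\le\norm{U_J}+2^{J-1}t_0^2\norm Z^2+\sum_{j<J}2^{J-j}\norm{\tilde U_j-U_j}.
\end{equation}
The first term is at most $e^{-3}<\frac1{20}$. The second is at most $3\cdot10^{-5}\cdot39^2<\frac1{20}$.

For the sum, put $\tau=t_J/\ell\le6Q^{-\eps/2}/C_1$. Since $C_1\ge6$, $m\ge2/\eps$ and $\ell\le Q$, we have $\ell\tau^m\le1$. By Lemma~\ref{th:step}, the sum is at most
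\[
CJ(\tau+\ell\tau^{m+1})\le2CJ\tau\le C'\log(2Q)\,Q^{-\eps/2}/C_1 .
\]
For large $C_1$ this is below $\frac1{20}$ for all $Q\ge1$. Thus $\norm{\id-G_0Z}\le\frac14$. As $\norm{Z^{-1}}\le1/\eta$, we also have $\norm{G_0}\le5/(4\eta)$.

Since $K=|\vp|^2$ on the support of $\chi$, we have $\chi(\eta+H)=\chi Z=Z\chi-\ii[\chi,v]$. Equation~\eqref{eq:G} then gives
\[
E=(\id-G_0Z)\chi+\ii G_0[\chi,v]+\ii(\id-\chi)(\eta-\ii\nabla^2)^{-1}v .
\]
The three terms have norms at most $\frac14$, $C/(\eta\ell)\le C/C_1$, and $\frac1{16}$. For large $C_1$ their sum is at most $\frac12$.
\end{proof}

The next lemma is the source of the square root in $\Phi$.

\begin{lemma}\label{th:absorption}
Let $T=\id-2(\eta+H)^{-1}AB^{-1}$. For all media in $\cM$,
\[
\norm T\le1,\qquad\norm B\le2\eta Q,\qquad\norm{(\id-T)^{-1}}\le3\eta Q .
\]
\end{lemma}
\begin{proof}
The operators $C_H=(\eta+H)^{-1}(\eta-H)$ and $C_w=(\eta-w)(\eta+w)^{-1}$ are contractions. The identity $(\eta+H)(\eta+w)-(\eta-H)(\eta-w)=2\eta A$ shows that $T=C_HC_w$. By Eq.~\eqref{eq:etabounds}, $\norm B\le1+\omega/\eta\le2\eta Q$.

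Every field satisfies $\norm{w^{1/2}\mathbf u}^2=\Re\langle\mathbf u,A\mathbf u\rangle=\Re\langle\mathbf u,A^*\mathbf u\rangle$. Taking for $\mathbf u$ the fields $A^{-1}\mathbf f$, $(A^*)^{-1}\mathbf f$ and $A^{-1}w^{1/2}\mathbf f$ gives, respectively,
\[
\norm{w^{1/2}A^{-1}}\le\sqrt Q,\qquad\norm{A^{-1}w^{1/2}}\le\sqrt Q,\qquad\norm{w^{1/2}A^{-1}w^{1/2}}\le1 .
\]
Hence $\norm{BA^{-1}B}\le Q+2\sqrt{Q\omega}/\eta+\omega/\eta^2\le4Q$. Since $\eta+H=A+\eta BC_w$,
\[
(\id-T)^{-1}=\tfrac12BA^{-1}(\eta+H)=\tfrac12B+\tfrac12\eta\,BA^{-1}B\,C_w,
\]
and the norm of this operator is at most $3\eta Q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Line~\ref{line:inner} of Algorithm~\ref{alg} returns $\mathbf u=(\id-E^{n_1})(\eta+H)^{-1}\mathbf f$. One step therefore multiplies the error $\vx-A^{-1}\vy$ by $B^{-1}\tilde TB$, where
\[
\tilde T=T+E^{n_1}(\id-T),\qquad\norm{\tilde T-T}\le\frac1{5n_2}.
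\]
For $j\le n_2$ it follows that $\norm{\tilde T^j-T^j}\le e^{1/5}-1<\frac14$. By Lemma~\ref{th:absorption},
\[
\Big\lVert\frac1{n_2}\sum_{j<n_2}T^j\Big\rVert=\frac1{n_2}\norm{(\id-T^{n_2})(\id-T)^{-1}}\le\frac{6\eta Q}{n_2}\le\frac12 .
\]
The average $\bar T=n_2^{-1}\sum_{j<n_2}\tilde T^j$ thus has norm at most $\frac34$. After $n_3$ cycles,
\[
\norm{\id-\Gamma^{-1}A}=\norm{B^{-1}\bar T^{n_3}B}\le2\eta Q\left(\tfrac34\right)^{n_3}\le\tfrac12 .
\]

By Lemma~\ref{th:dyadic} and Eq.~\eqref{eq:counts}, the cost is at most $C\eta Q\log^3(2Q)$. Since $\eta Q\le C_1Q^{\eps/2}\Phi$, this is at most $CQ^\eps\Phi$. The factors of $G_0$ are applied one after another with a single auxiliary field, and all multipliers can be evaluated when needed. The storage is therefore a fixed number of fields.
\end{proof}

\subsection{Layered media that encode bits.}
\noindent We use two families of media, which depend only on the first coordinate $x$. The \emph{refracting} family has cells of length $\lambda=Q^\eps\ell$, and the \emph{absorbing} family has cells of length $\lambda=Q^\eps/\omega$. In either case put $n=\lfloor Q/\lambda\rfloor$. To obtain Eq.~\eqref{eq:lower}, it suffices to prove
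\begin{equation}\label{eq:goal}
N+1\ge c\,Q/\lambda\quad\text{(refracting)},\qquad N+1\ge c\sqrt{Q/\lambda}\quad\text{(absorbing)}.
\end{equation}
These bounds are trivial, for small $c$, if $Q$ is bounded or $n<2$. We therefore assume that $Q$ is large and $n\ge2$. Then $Q^\eps\le\lambda\le Q$.

The background wavenumber is $\sigma_0=\frac12+\ii/Q$, so that $\Im\sigma_0^2=1/Q$. We write $f=O_*(\lambda^{-a})$ if $|f^{(j)}|\le C_j\lambda^{-a-j}$ for all $j\ge0$.

\begin{lemma}\label{th:cell}
For each family there are smooth functions $k^2$ and $\sigma$ on $[0,\lambda]$, equal to $\sigma_0^2$ and $\sigma_0$ outside $[\lambda/4,3\lambda/4]$, such that $k^2-\sigma_0^2$ and $\sigma-\sigma_0$ are $O_*(\lambda^{-1})$, and
\begin{equation}\label{eq:riccati}
|\sigma^2-\ii\sigma'-k^2|\le CQ^{-2},\qquad\int_0^\lambda|\sigma-\sigma_0|\,dx\le4 .
\end{equation}
With $\zeta=\exp\big(\ii\int_0^\lambda(\sigma-\sigma_0)\,dx\big)$, they have the following further properties.
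\begin{enumerate}
\item[(i)] For the refracting family, $\Im k^2=1/Q$ and $-\zeta\in[1,e^{2\pi/Q}]$.
\item[(ii)] For the absorbing family, $\Re k^2$ is constant, $\Im k^2\ge1/Q$, and $|\zeta|\le\frac12$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\phi\ge0$ be smooth, supported in $[\frac14,\frac34]$, and of integral one. Put $\phi_\lambda(x)=\phi(x/\lambda)/\lambda$.

For (i), set $q=\frac12+\pi\phi_\lambda$, $a=(1/Q+q')/(2q)$ and $\sigma=q+\ii a$. Define $k^2=\sigma^2-\ii\sigma'$. Then $\Im k^2=2qa-q'=1/Q$. Since $\int q'/q=0$,
\[
\zeta=-\exp\left(\frac1Q\int_0^\lambda\frac{2q-1}{2q}\,dx\right),
\]
and the integral lies in $[0,2\pi]$. Furthermore $\sigma-\sigma_0=\pi\phi_\lambda+O_*(\lambda^{-2})$, which gives the remaining estimates.

For (ii), set $k^2=\sigma_0^2+\ii\phi_\lambda$. Starting from the constant $\sigma_0$, define $\sigma_{j+1}=(k^2+\ii\sigma_j')^{1/2}$, with the root near $\frac12$. By induction, $\sigma_j-\sigma_0=O_*(\lambda^{-1})$ is supported in $[\lambda/4,3\lambda/4]$, and for $j\ge1$
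\[
\sigma_{j+1}-\sigma_j=\frac{\ii(\sigma_j-\sigma_{j-1})'}{\sigma_{j+1}+\sigma_j}=O_*(\lambda^{-1-j}).
\]
Take $\sigma=\sigma_j$ for a fixed $j\ge2/\eps$. Then $\sigma^2-\ii\sigma'-k^2=\sigma_j^2-\sigma_{j+1}^2=O(Q^{-2})$. Also $\sigma-\sigma_0=\ii\phi_\lambda+O(\lambda^{-2})$. This gives the integral bound and shows that $\zeta\to e^{-1}$ as $Q\to\infty$.
\end{proof}

We place $\nu=\lfloor R/(\gamma Q)\rfloor$ disjoint slabs of thickness $\gamma Q$ in the box, and measure $x$ from the left face of each slab. In the part $Q\le x\le2Q$ of slab $i$ we place $n$ cells, controlled by bits $b^i\in\{0,1\}^n$. A cell with bit $1$ carries the functions $k^2$ and $\sigma$ of Lemma~\ref{th:cell}. Everywhere else $k^2=\sigma_0^2$ and $\sigma=\sigma_0$. We write $|b^i|$ for the number of ones in $b^i$.

For large $Q$, all these media belong to $\cM$. Indeed $|v|\le1$, and $w\ge1/Q$ implies $\norm{A^{-1}}\le Q$. In the absorbing family, $v$ is constant and $w\le C/\lambda\le\omega$. In the refracting family, $w=1/Q\le\omega$, and $v$ differs from a constant by $O_*(\lambda^{-1})$. Treating $|\vz|\le\lambda$ and $|\vz|>\lambda$ separately, we find that the Taylor polynomial of degree $\lfloor s\rfloor$ has a remainder of at most $C\lambda^{-1}(|\vz|/\lambda)^s$. Since $\lambda=Q^\eps\ell$, Eq.~\eqref{eq:holder} follows.

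\begin{lemma}\label{th:detector}
There are absolute constants $\gamma\ge4$ and $C_*$ with the following property. For large $Q$ and $R\ge\gamma Q$, there are a source $\vy$ and linear functionals $D_1,\dots,D_\nu$, independent of the family and the bits, such that $Q\norm\vy\le C_*$ and
\begin{equation}\label{eq:detector}
\frac1\nu\sum_i|D_i\mathbf f|^2\le C_*^2\norm{\mathbf f}^2\ \text{ for all }\mathbf f,\qquad
\frac1\nu\sum_i\left|D_iA^{-1}\vy-\zeta^{|b^i|}\right|^2\le\frac1{40^2}.
\end{equation}
\end{lemma}
\begin{proof}
Let $g$ be a smooth function, supported in $(0,\gamma)$ and equal to $1$ on $[1,\gamma-1]$, whose derivatives are bounded independently of $\gamma$. In each slab put
\[
\psi(x)=g(x/Q)\,\psi_0(x),\qquad\psi_0(x)=\exp\Big(\ii\int_0^x\sigma\Big),
\]
and let $\psi=0$ outside the slabs. Since $n/Q\le Q^{-\eps}$, Lemma~\ref{th:cell} gives $|\psi_0|\le2e^4e^{-x/Q}$ for large $Q$. With ordinary derivatives,
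\begin{equation}\label{eq:residual}
-\ii(\psi''+k^2\psi)=\ii\left[g\,(\sigma^2-\ii\sigma'-k^2)-2\ii\sigma g'/Q-g''/Q^2\right]\psi_0 .
\end{equation}
On $0\le x\le Q$ the right-hand side does not depend on the family or the bits. Let $\vy$ equal it on this part of each slab and vanish elsewhere. Then $Q\norm\vy$ is bounded by an absolute constant. On the rest of the slab, the right-hand side is at most $C_0e^{-\gamma}/Q+CQ^{-2}$ in modulus, with $C_0$ absolute.

We next compare $\psi''$ with the grid Laplacian of $\psi$. Here $x$ is the global coordinate. The function $u=e^{-\ii x/2}\psi$ satisfies $|u^{(j)}|\le C_j\lambda^{-j}$. Let $\varphi$ be a Schwartz function on $\mathbb R$ whose Fourier transform equals $1$ near $0$ and is supported in $[-1,1]$. The periodic function $\psi^\flat=e^{\ii x/2}(\varphi*u)$ contains only frequencies of modulus at most $\frac32$, so the grid Laplacian is exact on it. By Taylor's formula and the vanishing moments of $\varphi$, the function $(\psi-\psi^\flat)''$ is $O(\lambda^{-j})$ for every $j$, and hence $O(Q^{-2})$.

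For $|p|\le\pi/h$ we have $p^2\le\pi^2h^{-2}\sin^2(ph/2)$. Comparison with second differences therefore gives $\norm{\nabla^2f}\le\frac{\pi^2}4\sup|f''|$ for every smooth periodic $f(x)$. Applied to $\psi-\psi^\flat$, this shows that $\norm{\nabla^2\psi-\psi''}\le CQ^{-2}$. With Eq.~\eqref{eq:residual} and $\norm{A^{-1}}\le Q$, we conclude that
\begin{equation}\label{eq:quasimode}
\norm{A^{-1}\vy-\psi}\le C_0e^{-\gamma}+C/Q .
\end{equation}

Let $D_i\mathbf f$ be the mean of $e^{-\ii\sigma_0x}\mathbf f$ over the grid points of slab $i$ with local coordinate $2Q\le x<3Q$. Then $D_i\psi=\zeta^{|b^i|}$. Each of these disjoint sets contains at least a fraction $Q/(2R)$ of the grid, and $\nu\ge R/(2\gamma Q)$. By the Cauchy--Schwarz inequality,
\[
\frac1\nu\sum_i|D_i\mathbf f|^2\le4e^6\gamma\norm{\mathbf f}^2 .
\]
Choose $\gamma$ so that $2e^3\sqrt\gamma\,C_0e^{-\gamma}\le\frac1{80}$. For large $Q$, Eq.~\eqref{eq:quasimode} then gives Eq.~\eqref{eq:detector}.
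\end{proof}

\subsection{Optimality of the number of transforms.}

\begin{lemma}\label{th:degree}
Suppose that the medium at each grid point depends on at most one bit, and that the source does not depend on the bits. Then each value of the output of a split scheme of cost $N$ is a polynomial of degree at most $N+1$ in the bits.
\end{lemma}
\begin{proof}
Let $b(\vr)$ be the bit on which the medium at $\vr$ depends, with $b(\vr)=0$ if there is none. Let $\mathcal P_j$ be the space of fields whose value at each $\vr$ has the form $(1-b(\vr))P_0+b(\vr)P_1$, where $P_0$ and $P_1$ are polynomials of degree at most $j$ in all the bits. The source lies in $\mathcal P_0$. Instruction (a) preserves $\mathcal P_j$. So does instruction (b), which multiplies $P_0$ and $P_1$ by constants. The values of a field in $\mathcal P_j$ have degree at most $j+1$, so instruction (c) maps $\mathcal P_j$ into $\mathcal P_{j+1}$. The output therefore lies in $\mathcal P_N$.
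\end{proof}

\begin{lemma}\label{th:dual}
Let $\Delta=n-1$ for the refracting family and $\Delta=\lfloor\sqrt n/4\rfloor$ for the absorbing family. There are a probability measure $\mu$ on $\{0,1\}^n$ and a function $\xi$ of modulus one such that
\[
\Ex_\mu[\xi P]=0\ \text{ whenever }\deg P\le\Delta,\qquad\big|\Ex_\mu[\xi\,\zeta^{|b|}]\big|\ge\tfrac1{10}.
\]
\end{lemma}
\begin{proof}
For the refracting family, take $\mu$ uniform and $\xi=(-1)^{|b|}$. Then $\xi\zeta^{|b|}\ge1$.

For the absorbing family, suppose that a polynomial of degree at most $\Delta$ is within $\frac1{10}$ of $\zeta^{|b|}$ on the whole cube. Average it over independent bits that equal $1$ with probability $\theta$. The result is a polynomial $\bar P(\theta)$ of degree at most $\Delta$ that is within $\frac1{10}$ of $(1-\theta+\theta\zeta)^n$ on $[0,1]$. Since $|1-\theta+\theta\zeta|\le1-\theta/2$, we have $|\bar P|\le1.1$ on $[0,1]$, and
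\[
|\bar P(0)-\bar P(2/n)|\ge1-e^{-1}-0.2>0.4 .
\]
Markov's inequality gives $|\bar P'|\le2.2\Delta^2$ on $[0,1]$. The same difference is therefore at most $4.4\Delta^2/n<0.3$, a contradiction.

The uniform distance from $\zeta^{|b|}$ to the polynomials of degree at most $\Delta$ thus exceeds $\frac1{10}$. By the Hahn--Banach theorem, some complex measure of total variation one annihilates these polynomials and gives $\zeta^{|b|}$ an integral of modulus at least $\frac1{10}$. Write this measure as $\xi\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Take $\vy$ from Lemma~\ref{th:detector} and put $\delta=1/(40C_*^2)$. Draw $b^1,\dots,b^\nu$ independently from $\mu$. For a field $\mathbf f$ that depends on the bits, define
\[
Y(\mathbf f)=\frac1\nu\sum_i\xi(b^i)\,D_i\mathbf f .
\]
If $\tilde\vx$ satisfies Eq.~\eqref{eq:accuracy}, then $\norm{\tilde\vx-A^{-1}\vy}\le\delta C_*$. By Eq.~\eqref{eq:detector}, $Y(\tilde\vx)$ is within $\frac1{20}$ of $\nu^{-1}\sum_i\xi(b^i)\zeta^{|b^i|}$. Lemma~\ref{th:dual} then gives
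\begin{equation}\label{eq:signal}
|\Ex\,Y(\tilde\vx)|\ge\tfrac1{20}.
\end{equation}
If $N+1\le\Delta$, Lemmas~\ref{th:degree} and~\ref{th:dual} give $\Ex\,Y(\tilde\vx)=0$ instead. Hence $N+1>\Delta$ for both families, which proves Eq.~\eqref{eq:goal}.

If a scheme of cost $N$ satisfies Eq.~\eqref{eq:contraction}, then $\lceil\log_2(1/\delta)\rceil$ steps of the fixed-point iteration from zero satisfy Eq.~\eqref{eq:accuracy}. Each step costs $N+1$, and the last assertion follows after decreasing $c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:adaptive}]
Let $\tilde\vx_a$, for $a=1,\dots,2^\beta$, be the outputs. For each medium, let $\tilde\vx$ be an accurate one among them. The proof of Eq.~\eqref{eq:signal} used only accuracy, so that inequality still holds.

Suppose that $2(N+1)\le\Delta$. Fix $a$, and expand $\Ex|Y(\tilde\vx_a)|^{2\beta}$ as an average over the $\nu^{2\beta}$ tuples of slab indices. In each term, the product of the factors $D_i\tilde\vx_a$ and their conjugates is a polynomial of degree at most $2\beta(N+1)\le\beta\Delta$.

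Consider a tuple in which more than $\beta$ indices occur exactly once. Every monomial of the polynomial has degree at most $\Delta$ in the bits of one of these slabs. By independence and Lemma~\ref{th:dual}, the term has expectation zero.

Every other tuple has at most $3\beta/2$ distinct indices, so at least $\beta/2$ of its entries repeat an earlier one. For $\nu\ge2\beta$, the proportion of such tuples is at most $2^{2\beta}(2\beta/\nu)^{\beta/2}$. By Eq.~\eqref{eq:detector}, $\nu^{-1}\sum_i|D_i\tilde\vx_a|^2\le C_*^4\Lambda^2$. The Cauchy--Schwarz inequality over the tuples gives
\[
\Ex|Y(\tilde\vx_a)|^{2\beta}\le2^\beta(2\beta/\nu)^{\beta/4}(C_*^2\Lambda)^{2\beta}.
\]
Summing over $a$, we obtain
\[
\Ex|Y(\tilde\vx)|\le\Big(\sum_a\Ex|Y(\tilde\vx_a)|^{2\beta}\Big)^{1/(2\beta)}\le2C_*^2\Lambda\,(2\beta/\nu)^{1/8}.
\]
Now $\nu\ge C_2\beta\Lambda^8/(2\gamma)$. For a large absolute $C_2$ we therefore have $\nu\ge2\beta$, and the last bound contradicts Eq.~\eqref{eq:signal}. Hence $2(N+1)>\Delta$, which proves Eq.~\eqref{eq:goal}.
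\end{proof}

\subsection{Convergence factor for diffusion.}
\begin{proof}[Proof of Theorem~\ref{th:diffusion}]
Let $D$ equal $1$ or $\kappa$ on each of the $n$ grid layers perpendicular to $\mathbf e_1$, according to one bit per layer. Let $\varrho$ be the mean of $1/D$. The field $\mathbf e_1/(\varrho D)-\mathbf e_1$ depends only on the first coordinate and has mean zero. As $n$ is odd, it is a discrete gradient. The exact flux is therefore $\mathbf J=\mathbf e_1/\varrho$.

Suppose that a scheme has relative error at most $\epsilon$ on all these media, and let $P$ be the real part of the mean of the first component of its output. Then $|1-\varrho P|\le\epsilon$. The proof of Lemma~\ref{th:degree} applies to vector fields, so $P$ has degree at most $N+1$ in the bits.

Averaging over all permutations of the layers turns $P$ into a polynomial $\bar P(\varrho)$ of degree at most $N+1$. The polynomial $F(\varrho)=1-\varrho\bar P(\varrho)$ has $F(0)=1$, and $|F|\le\epsilon$ at $n+1$ equally spaced points of $[1/\kappa,1]$, including both ends. Let $F_{\max}$ be the maximum of $|F|$ on this interval. Markov's inequality gives $F_{\max}\le\epsilon+(N+2)^2F_{\max}/n$, and hence $F_{\max}\le2\epsilon$. By the extremal property of the Chebyshev polynomials,
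\[
F_{\max}\ge\frac{2\rho^{N+2}}{1+\rho^{2(N+2)}}\ge\rho^{N+2}.
\]
This proves the lower bound.

For the upper bound, let $\Pi$ be the orthogonal projection onto gradients, which is a Fourier multiplier. The field $\nabla u$ solves $\Pi D(\mathbf e_1+\nabla u)=0$. On the range of $\Pi$, the operator $\Pi D$ is Hermitian with spectrum in $[1,\kappa]$. Chebyshev iteration from zero applies $\Pi$ once per step, and after $N$ steps its error is at most $2\rho^N\norm{\nabla u}$. Since $\norm{\nabla u}\le\norm{\mathbf e_1+\nabla u}\le\norm{\mathbf J}$, the relative error of the flux is at most $2\kappa\rho^N$.
\end{proof}

\end{document}
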